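\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\def\E{\mathbf{E}}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{\scshape\mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape\mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape\mdseries Corollary}

\begin{document}

\title{\sf Compressed Sensing from Every Row Set of a Random Symmetric Bernoulli Matrix:
The Threshold to Within One Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ \
A $k$-sparse vector can be recovered by $\ell_1$-minimization from a fixed set of $O(k\log(eN/k))$ rows
of an $N\times N$ random symmetric Bernoulli matrix.
We ask how many rows are needed if recovery must succeed for every set of rows at once.
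Let $n_*=N/2+(1+o(1))\sqrt{N\log N}$ be the largest size of a row set on which two columns are equal or opposite.
We prove that, with probability tending to one, the largest sparsity recoverable from every $n$ rows
is $0$ for $n=n_*$, lies between $1$ and $C\sqrt{N/\log N}$ for $n=n_*+1$, and is at least $cN$ for $n=n_*+2$.
Here $c,C>0$ are absolute constants.
The same holds for the square Bernoulli matrix with independent entries,
and for that matrix the middle value has order exactly $\sqrt{N/\log N}$.
For the symmetric matrix the order of the middle value is left open.

\section{Introduction}
Since the work of Cand\`es, Romberg and Tao \cite{crt} and of Donoho \cite{don},
the standard way to find a sparse vector $x\in\R^N$ from measurements $y=\Phi x$ has been to solve
$$\min\|z\|_1\mbox{~~subject to~~}\Phi z=y.\eqno(1.1)$$
Write $\kappa(\Phi)$ for the largest $k\le N$ such that every $x$ with at most $k$ nonzero entries is the unique solution of (1.1).
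By \cite[Chapter 4]{fr}, $\kappa(\Phi)\ge k$ is equivalent to the {\it null space property}
$$\|x_S\|_1<\|x_{S^c}\|_1\quad\mbox{for all }x\in\ker\Phi\setminus\{0\}\mbox{ and all }|S|\le k.\eqno(1.2)$$

Fan, Huang and Zhu \cite{fhz} proposed to take $\Phi$ from a random graph.
Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent uniform signs,
and let $W_\Theta$ consist of the rows indexed by an arbitrary set $\Theta$ of size $n$.
Their main theorem says that $n^{-1/2}W_\Theta$ has the restricted isometry property (RIP) with high probability
when $n\ge Ck\log(eN/k)$, and hence that $\kappa(W_\Theta)\ge k$.
The set $\Theta$ must be fixed before $W$ is drawn.
How far can the theorem be extended to sets chosen afterwards, for instance by an adversary who erases measurements?

For matrices with independent entries this type of question was raised in \cite{dlbb}.
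Gaussian matrices keep a form of RIP after any fixed fraction of their rows, smaller than one, is erased \cite{vx,hx};
see \cite{fm,wang} for the corresponding problem on frames.
A sign matrix cannot survive the loss of half of its rows, because any two columns are equal on at least half of the rows or opposite on at least half.
The closest result we know is due to Lu \cite{lu}.
It gives a strong RIP for independent Bernoulli entries when the erased fraction is a small constant,
and leaves open whether the fraction can approach $1/2$.

In this paper we treat $\ell_1$-recovery for square Bernoulli matrices, symmetric or not.
For all sparsities up to a small constant times $N$ we locate the threshold to within one row.
The row sets on which two columns collapse turn out to be essentially the only obstruction:
two rows beyond the largest such set, the recoverable sparsity has gone from zero to linear in $N$.

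\section{Our contribution}
Throughout, $W$ is either the {\it symmetric} matrix above or the {\it independent} matrix, whose $N^2$ entries are independent uniform signs.
Statements apply to both unless we say otherwise.
The letters $c,C$ denote positive absolute constants, logarithms are natural, $N$ is large,
and ``with high probability'' means with probability tending to one. Put
$$K(n)=\min_{|\Theta|=n}\kappa(W_\Theta),\qquad Z(x)=\{i:(Wx)_i=0\},\qquad \Delta=\sqrt{N\log N}.$$
The function $K$ is nondecreasing. We call $p=e_a\pm e_b$ with $a<b$ a {\it pair}, and define
$$n_*=\max_{p\ \rm a\ pair}|Z(p)|.$$
Lemma 3.1 shows that $n_*=N/2+(1+o(1))\Delta$ with high probability. Our key lemma is the following dichotomy.

\begin{lemma}
There are absolute constants $c>0$ and $\rho<1$ such that, with high probability,
every $x\ne0$ with $|Z(x)|\ge N/2$ has one of the following properties:

{\rm(a)} $|Z(x)\setminus Z(p)|\le1$ for some pair $p$;

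{\rm(b)} $\|x_S\|_1\le\rho\|x_{S^c}\|_1$ for all $|S|\le cN$.
\end{lemma}

\begin{theorem}
For both matrices, with high probability,
$$K(n_*)=0,\qquad 1\le K(n_*+1)\le C\sqrt{N/\log N},\qquad K(n_*+2)\ge cN.$$
\end{theorem}

\begin{theorem}
For the independent matrix, with high probability, $K(n_*+1)\ge c\sqrt{N/\log N}$.
\end{theorem}

Let $x_{(k)}$ denote the vector that keeps the $k$ entries of $x$ of largest modulus.

\begin{coro}
Let $n(k)$ be the least $n$ with $K(n)\ge k$. For both matrices, with high probability,
$n(k)\in\{n_*+1,n_*+2\}$ for all $1\le k\le cN$, and $n(k)=n_*+2$ for all $C\sqrt{N/\log N}<k\le cN$.
Moreover, for all $|\Theta|\ge n_*+2$, $x\in\R^N$ and $k\le cN$, every solution $x^*$ of (1.1) with $\Phi=W_\Theta$, $y=W_\Theta x$ satisfies
$\|x^*-x\|_1\le C\|x-x_{(k)}\|_1$.
\end{coro}

{\bf Remark:}
1. Every $N\times N$ sign matrix has $n(1)>N/2$.
So for $k\le cN$ no such matrix improves on the random one by more than $(1+o(1))\Delta$ rows.

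2. The usual RIP criterion cannot give these results.
If $|Z(p)|=n_*$, $\Theta\supset Z(p)$ and $|\Theta|=n_*+2$, then $\|W_\Theta p\|_2^2=8$.
Thus the isometry constant of order $2$ of $|\Theta|^{-1/2}W_\Theta$ is at least $1-4/|\Theta|$.

3. The middle step comes from the square shape.
For $\Theta=Z(p)\cup\{i\}$, recovery of $2$-sparse vectors requires about $N$ random vectors in $\R^{n_*}$ to lie in a half-space.
Wendel's threshold \cite{wen} for this event is dimension $N/2$, and $n_*$ exceeds it by only about $\Delta$.

4. We do not use the product formula \cite[Lemma 2.1]{fhz}, which is false in general.
For $x=e_1+e_2+e_3$ and symmetric $W$, each of $(Wx)_1^2,(Wx)_2^2,(Wx)_3^2$ is maximal with probability $1/4$,
but all three are maximal with probability $1/32$.
The RIP theorem of \cite{fhz} remains true, since (3.1) below supplies the concentration it needs.

\section{Proofs}
Let $\xi$ be a vector of independent uniform signs. We use the inequality
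$$\Pr[|F(\xi)-\E F(\xi)|>t]\le Ce^{-ct^2/L^2}\eqno(3.1)$$
in two cases \cite{blm}: when $F$ is convex and $L$-Lipschitz (Talagrand's inequality),
and when, at every $\xi$, the squared changes of $F$ under single sign flips sum to at most $L^2$.
Write $\Pi_P$ for the nearest point map onto a closed convex set $P$.
The first case shows that $|\,\|\Pi_P\xi\|_2-\sqrt d\,|\le t$ with probability at least $1-Ce^{-ct^2}$ if $P$ is a $d$-dimensional subspace.

Put $\phi(x)=\E|\ip{\xi}{x}|$.
De, Diakonikolas and Servedio \cite[Theorem 9]{dds} proved the following stable form of Szarek's inequality: for unit vectors $x$,
$$\phi(x)\ge 1/\sqrt2+c\min_{p,\pm}\|x\pm p/\sqrt2\|_2.\eqno(3.2)$$
By Montgomery-Smith's theorem \cite{ms}, there is an absolute $C_0$ such that for all $y\ne0$ and integers $\ell\ge1$,
$$\Pr\big[\ip{\xi}{y}>C_0^{-1}\sqrt\ell\,\|y-y_{(\ell)}\|_2\big]\ge e^{-C_0\ell}.\eqno(3.3)$$
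We also use the elementary bound $\|x-x_{(s)}\|_2\le\|x\|_1/\sqrt{s+1}$.

\begin{lemma}
With high probability, $\|W\|\le3\sqrt N$, $n_*=N/2+(1+o(1))\Delta$, and $|Z(p)\cap Z(q)|\le0.3N$ for all distinct pairs $p,q$.
Moreover, $|\,|Z(p)|-N/2|\le1.01\Delta$ for all pairs, and distinct rows have inner product at most $3\Delta$ in modulus.
\end{lemma}

\noindent{\bf Proof.}
The norm bound is classical \cite[Chapter 5]{bs}.
Up to four rows, $|Z(p)|$ is binomial with success probability $1/2$, and $|Z(p)\cap Z(q)|$ is binomial with success probability $1/4$ or $0$.
Hoeffding's inequality and a union bound give the upper bounds on both.

For the lower bound on $n_*$, fix $0<\e<1$ and a set $B$ of $\lfloor N/\log N\rfloor$ indices.
The $N^{2-o(1)}$ binomial variables $|Z(e_a+e_b)\setminus B|$, with $a<b$ in $B$, are pairwise independent.
Each exceeds its mean by $(1-\e)\Delta$ with probability $N^{-2(1-\e)^2+o(1)}$.
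By Chebyshev's inequality one of them does so with high probability.
By Hoeffding's inequality, with high probability $|Z(p)\cap B|\ge|B|/2-3\sqrt N$ for all $p$. This proves the estimate of $n_*$.

The last two claims follow because $Z(e_a+e_b)$ and $Z(e_a-e_b)$ are complementary and $W^T$ has the law of $W$. \done

\begin{lemma}
For each $\e>0$ there is $0<\beta\le0.05$ such that, with high probability,
every $x\ne0$ with $\|x\|_1\le\beta\sqrt N\|x\|_2$ satisfies the following.

{\rm(i)} $\|Wx\|_1\ge N\|x\|_2/2$.

{\rm(ii)} If $|Z(x)|\ge(1/2-\beta)N$, then some pair $p$ has $\ip xp\ne0$ and $|Z(x)\setminus Z(p)|\le\e N$.
\end{lemma}

\noindent{\bf Proof.}
Normalize $\|x\|_2=1$ and fix a small $\eta>0$.
The functions $\|Wx\|_1/N$ and $\|Wx\|_2/\sqrt N$ are convex and $\sqrt{2/N}$-Lipschitz in the independent entries of $W$.
The first has mean $\phi(x)$ and the second has mean at most $1$.

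Each $x$ under consideration is within $\sqrt\beta$ of a $\lceil\beta N\rceil$-sparse vector.
So these $x$ have a $4\sqrt\beta$-net of size $\exp(C\beta\log(1/\beta)N)$.
Take $\beta$ small in terms of $\eta$. Then (3.1) on the net and $\|W\|\le3\sqrt N$ give, for all such $x$,
$$\|Wx\|_1\ge(\phi(x)-\eta)N,\qquad\|Wx\|_2\le(1+\eta)\sqrt N.$$
Now (i) follows from (3.2).

In (ii), the Cauchy--Schwarz inequality gives $\phi(x)\le\eta+(1+\eta)\sqrt{1/2+\beta}$.
By (3.2), $x$ is within $C(\eta+\beta)$ of some $\pm p/\sqrt2$.
On $Z(x)\setminus Z(p)$ the entries of $W(x\mp p/\sqrt2)$ have modulus $\sqrt2$, so this set has at most $C(\eta+\beta)^2N$ elements. \done

The next lemma approximately solves a nearly square system.
The vectors $h_j$ will account for the columns that, by symmetry, are copies of rows we have already exposed.

\begin{lemma}
For each $0<\e<1$ there are $\gamma,L>0$ with the following property.
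Fix sets $A,U\subset[N]$ with $|A|\ge N/3$ and $|U|\le|A|+\gamma N$, and vectors $u\in[-1,1]^U$ and $h_1,\dots,h_4\in[-1,1]^A$.
Let $M=W_{A,U}$. With probability at least $1-e^{-\gamma N}$, some $w\in\R^A$ satisfies
$$\|w\|_2\le L,\qquad\|M^Tw-u\|_2\le\e\sqrt N,\qquad\max_j|\ip w{h_j}|\le\e\sqrt N.\eqno(3.4)$$
\end{lemma}

\noindent{\bf Proof.}
Let $\eta=\e^2/8$, $\tau=\eta\sqrt N$ and $\gamma\le\eta$. Define
$$G=\begin{pmatrix}\tau I&-M\\M^T&\tau I\end{pmatrix}^{-1},\qquad
\begin{pmatrix}w\\r\end{pmatrix}=G\begin{pmatrix}0\\u\end{pmatrix},\qquad H=\tau^2(M^TM+\tau^2I)^{-1}.$$
Since $G^{-1}-\tau I$ is skew-symmetric, $\|G\|\le1/\tau$, and so $\|w\|_2\le L:=1/\eta$.
Also $\ip ur=\tau(\|w\|_2^2+\|r\|_2^2)$, whence
$$\|M^Tw-u\|_2^2=\tau^2\|r\|_2^2\le\tau\ip ur=u^THu.$$

{\it Concentration.}
Both $\ip ur$ and $\ip w{h_j}$ have the form $F=f^TGf'$ with fixed $f,f'$ of norm at most $\sqrt N$.
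The vectors $y=G^Tf$ and $y'=Gf'$ have norm at most $1/\eta$.
Flipping the independent entry $e$ adds to $G^{-1}$ a matrix $D_e$ with at most four nonzero entries.
These equal $\pm2$ and lie in distinct rows and columns, and different $D_e$ have disjoint supports.
The new inverse $G_e$ satisfies $G-G_e=G(D_e-D_eG_eD_e)G$. Hence $F$ changes by at most
$$|y^TD_ey'|+2\tau^{-1}\|y\|_2\|D_ey'\|_2.$$
We have $\sum_e(y^TD_ey')^2\le16\|y\|_2^2\|y'\|_2^2$ and $\sum_e\|D_ey'\|_2^2\le4N\|y'\|_2^2$.
So the squared changes sum to at most $C\eta^{-6}$.
By (3.1), $|F-\E F|\le\eta\sqrt N$ except with probability $Ce^{-c\eta^8N}$.

{\it Means.}
The vector $w$ is an odd function of $M$, so $\E\ip w{h_j}=0$.
Conjugating $W$ by a diagonal sign matrix preserves its law. Hence $\E H$ is diagonal, and $\E u^THu\le\E\tr H$.

Delete at most $2\eta N+1$ columns of $M$ to get a matrix $M_0$ with at most $|A|-\eta N$ columns.
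Consider its column $j$, and remove row $j$ if $j\in A$.
This makes column $j$ independent of the others, and does not increase its distance $d_j$ from their span.
Therefore all $d_j\ge\sqrt{\eta N}/2$, except with probability $CNe^{-c\eta N}$.
In that case the negative second moment identity \cite{tv} gives $\tr(M_0^TM_0)^{-1}=\sum_jd_j^{-2}\le4/\eta$,
and interlacing gives $\tr H\le2\eta N+1+4\tau^2/\eta$.
As $\tr H\le N$ always, $\E\tr H\le7\eta N$.

Thus $\|M^Tw-u\|_2^2\le7\eta N+\eta^2N\le\e^2N$ and $|\ip w{h_j}|\le\eta\sqrt N$ with the required probability, once $\gamma$ is small enough. \done

\noindent{\bf Proof of Lemma 2.1.}
Let $\beta$ be given by Lemma 3.2 for the value $0.1$. With high probability, for all pairs $p$ and all $z\perp p$,
$$|Z(z)\cap Z(p)|\ge(1/2-\beta)N\quad\Longrightarrow\quad\|z\|_2\le\frac{\|z\|_1}{\beta\sqrt N}.\eqno(3.5)$$
Otherwise Lemma 3.2 would give a pair $q\ne p$ with $|Z(q)\cap Z(p)|\ge0.35N$, contrary to Lemma 3.1.

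Take $\gamma,L$ from Lemma 3.3 for $\e=\beta/20$, and let $0<\theta\le\min(\beta,\gamma/3)$ be small.
Fix a pair $p=e_a\pm e_b$, rows $i\ne i'$, two signs, and sets $D,E\subset[N]$ of size at most $\theta N$.
Write $W_i$ for row $i$ and, using the two signs, put
$$I=\{a,b,i,i'\},\quad u=\tfrac12(\pm W_i\pm W_{i'}),\quad A=Z(p)\setminus(D\cup I),\quad U=(\supp u\cup E)\setminus I.$$
Condition on the rows and columns indexed by $I$.
This determines $u,A,U$ and the columns $h_j=W_{A,j}$ for $j\in I$, and leaves the law of the entries outside those rows and columns unchanged.
So Lemma 3.3 applies whenever $A,U$ meet its size conditions, as they do on the event of Lemma 3.1.
There are at most $\exp(C\theta\log(1/\theta)N)$ choices of the data.
For small $\theta$, with high probability a vector $w$ satisfying (3.4) exists for all of them.

Let $\beta'$ be given by Lemma 3.2 for the value $\theta/2$, and let $x\ne0$ have $|Z(x)|\ge N/2$.
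If $\|x\|_1>\beta'\sqrt N\|x\|_2$, then $\|x_S\|_1\le(\sqrt c/\beta')\|x\|_1$ for $|S|\le cN$, and (b) holds for small $c$.
Otherwise there is a pair $p=e_a\pm e_b$ with $|Z(x)\setminus Z(p)|\le\theta N/2$.
Then $D=Z(p)\setminus Z(x)$ has at most $\theta N/2+1.01\Delta\le\theta N$ elements.
Write $x=\alpha p+z$ with $z\perp p$.
Since $Z(z)\supset Z(x)\cap Z(p)$, the bound (3.5) applies to $z$.

Suppose (a) fails, and take distinct $i,i'\in Z(x)\setminus Z(p)$.
Both $(Wz)_i$ and $(Wz)_{i'}$ have modulus $2|\alpha|$, so the signs can be chosen to make $\ip uz=2|\alpha|$.
With $T=[N]\setminus\supp u$, clearly
$$2|\alpha|\le\|z\|_1-\|z_T\|_1.\eqno(3.6)$$
Let $E\subset T$ index the $\lfloor\theta N\rfloor$ largest entries of $z_T$ in modulus, and put $R=T\setminus(E\cup I)$.
Then $U,I,R$ partition $[N]$, and $\|z_R\|_2\le\|z_T\|_1/\sqrt{\theta N}$.
Since $W_Az=0$,
$$0=\ip{M^Tw}{z_U}+\sum_{j\in I}z_j\ip w{h_j}+\ip w{W_{A,R}z_R}.$$
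Put $B=3L/\sqrt\theta$. By (3.4), (3.5) and $|\ip{u_I}{z_I}|\le2\|z\|_2$,
$$2|\alpha|=\ip uz\le(3\e\sqrt N+2)\|z\|_2+B\|z_T\|_1\le\tfrac15\|z\|_1+B\|z_T\|_1.$$
Adding $B$ times (3.6) gives $2|\alpha|\le(1-c_0)\|z\|_1$, where $c_0=0.8/(1+B)$.

Finally let $|S|\le cN$, and enlarge $S$ to contain $a,b$.
For small $c$, (3.5) gives $\|z_S\|_1\le c_0\|z\|_1/3$.
Hence $\|x_S\|_1\le(1-2c_0/3)\|z\|_1$ and $\|x_{S^c}\|_1\ge(1-c_0/3)\|z\|_1$, which proves (b). \done

For the middle step we replace a random cone by a random subspace.
The correspondence below is the familiar one between sign patterns and active sets in linear complementarity \cite{sw}.
Its counting version for arbitrary arrangements is due to Lofano and Paolini and to Kabluchko; see \cite{kab}.
We include the proof.

\begin{lemma}
Let $g,v_1,\dots,v_m$ be independent random vectors in $\R^n$ with densities, and let each $v_j$ have the law of $-v_j$.
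Let $J$ be an independent uniformly random subset of $[m]$. Put
$$P=\{w:\ip w{v_j}\ge0\mbox{ for all }j\},\qquad F_J=\{w:\ip w{v_j}=0\mbox{ for }j\in J\}.$$
Then $\Pi_Pg$ and $\Pi_{F_J}g$ have the same law.
\end{lemma}

\noindent{\bf Proof.}
For a sign vector $\sigma$, let $P_\sigma$ be the cone defined by the vectors $\sigma_jv_j$.
For $|J|<n$ write $w_J=\Pi_{F_J}g=g+\sum_{j\in J}t_jv_j$.
Almost surely the $v_j$ are in general position, $w_J\ne0$, and $\ip{w_J}{v_j}\ne0$ for all $j\notin J$.
Thus the $w_J$ are distinct. Also $t_j\ne0$, since otherwise $w_J=w_{J\setminus\{j\}}$.

By the optimality conditions, $w_J=\Pi_{P_\sigma}g$ for exactly one $\sigma$:
namely $\sigma_j=\sgn t_j$ on $J$ and $\sigma_j=\sgn\ip{w_J}{v_j}$ off $J$.
Conversely, a nonzero $\Pi_{P_\sigma}g$ equals $w_J$, where $J$ is its set of active constraints.
So the lists $(\Pi_{P_\sigma}g)_\sigma$ and $(\Pi_{F_J}g)_J$, both of length $2^m$, agree up to order.
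Symmetry of the $v_j$ finishes the proof. \done

\noindent{\bf Proof of Theorem 2.2.}
A pair in the kernel violates (1.2) for $k=1$, so $K(n_*)=0$.
On $n_*+1$ rows the columns have equal length and no two are parallel.
Strict convexity of the Euclidean norm then gives (1.2) for $k=1$.
If $|\Theta|\ge n_*+2$, no nonzero $x\in\ker W_\Theta$ satisfies Lemma 2.1(a). Hence $K(n_*+2)\ge cN$.

It remains to bound $K(n_*+1)$ from above. Let $k=\lceil C_1\Delta/\log N\rceil$ with $C_1$ large.
Let $\mathcal G$ be the event that Lemma 3.1 holds and Lemma 3.2(i) holds for $W^T$.
Fix a pair $p=e_a\pm e_b$ and condition on rows and columns $a,b$.
Put $A=Z(p)$ and $n=|A|$, and suppose $|n-N/2|\le1.01\Delta$.
Let $i$ be the first index outside $A\cup\{a,b\}$. We show that
$$\Pr\big[\mathcal G\mbox{ and }\kappa(W_{A\cup\{i\}})\ge k+2\big]=O(N^{-8}).\eqno(3.7)$$
A union bound over pairs then completes the proof.

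Condition also on $W_{A,A}$, and put $v_j=W_{ij}W_{A,j}\in\R^A$. Note that $v_a=-v_b$.
In both models the $v_j$ with $j\notin\{a,b,i\}$ are independent and symmetric, because of the signs $W_{ij}$.
Call such an index $j$ {\it free} if $j\notin A$.
For free $j$, the coordinates of $v_j$ outside $\{a,b\}$ are independent uniform signs, independent of $W_{ij}$.
Fix a set $S$ of $k$ free indices, and put
$$V=[N]\setminus(S\cup\{a,b,i\}),\qquad m=|V|,\qquad g=\sum_{j\in S}v_j.$$
At least a third of $V$ is free.

Suppose (1.1) recovers the vector with entries $W_{ij}$ for $j\in\{a,b\}$, entries $-W_{ij}$ for $j\in S$, and zeros elsewhere.
Unique recovery of a real vector implies a strict dual certificate \cite[Theorem 4.30]{fr}.
That is, there are $t\in\R$ and $y\in\R^A$ such that $t+\ip y{v_j}$ equals $1$ on $\{a,b\}$, equals $-1$ on $S$, and lies in $(-1,1)$ elsewhere.
As $v_a=-v_b$, we have $t=1$. So $w=-y/2$ satisfies strictly the system
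$$\ip wg\ge k/2,\qquad 0\le\ip w{v_j}\le1\quad(j\in V).\eqno(3.8)$$
Add independent centred Gaussian vectors of small variance to $g$ and to the $v_j$, $j\in V$.
There are only finitely many sign matrices of size $N$.
So the variance can be chosen such that, except with probability $N^{-8}$, all perturbations have norm at most $1/N$ and a strictly feasible system stays feasible.
From now on (3.8) refers to the perturbed vectors, and $w$ is its solution of least norm, when there is one.

{\it Step 1: $w$ is not short.}
Apply Lemma 3.4 to $g$ and the $v_j$, $j\in V$.
Except with probability $N^{-8}$ we have $|J|\ge m/2-2\Delta$, and then $\dim F_J\le4\Delta$.
The unperturbed $g$ is independent of $F_J$, and is the image of a uniform sign vector under a linear map of norm at most $\sqrt{2k}$.
By (3.1), $\|\Pi_Pg\|_2\le4\sqrt{k\Delta}$ except with probability $O(N^{-8})$.
Since $w\in P$, we have $k/2\le\ip wg\le\|w\|_2\|\Pi_Pg\|_2$. Hence
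$$\|w\|_2\ge\tfrac18\sqrt{C_1/\log N}.$$

{\it Step 2: on $\mathcal G$, $w$ is spread.}
Let $\ell=\lfloor\log N/(10C_0)\rfloor$. Extend $w$ by zeros to $\R^N$.
Write $w=w'+w''$, where $w'$ keeps the coordinates $a,b$ and the $\ell$ largest others.
For $j\in V$ we have $W_{ij}(W^Tw)_j\ge-\|w\|_2/N$.
The other $k+3$ coordinates of $W^Tw$ have $\ell_1$-norm at most $3\sqrt{(k+3)N}\|w\|_2$. Therefore
\begin{align*}
\tfrac N2\|w'\|_2-3N\|w''\|_2\le\|W^Tw\|_1&\le\ip{W_i}{W^Tw}+o(N)\|w\|_2\\
&\le3\Delta\|w'\|_1+3N\|w''\|_2+o(N)\|w\|_2.
\end{align*}
Since $\Delta\|w'\|_1=o(N)\|w\|_2$, it follows that $\|w''\|_2\ge\|w\|_2/14$.
For $C_1$ large, Step 1 now places $w$ in the deterministic set
$\mathcal B=\{w:\sqrt\ell\,\|w''\|_2\ge C_0\}$.

{\it Step 3: $w\in\mathcal B$ is unlikely.}
We count removable constraints, in the manner of \cite{gw,cg}.
A fixed vector of $\mathcal B$ satisfies the $j$th two-sided constraint in (3.8) with probability at most $1/2$, since $v_j$ is symmetric and has a density.
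For free $j$ this improves to $1/2-\nu$, where $\nu=N^{-0.1}/2$.
Indeed, by (3.3) the coordinates outside $\{a,b\}$ contribute more than $1$ to the inner product with probability at least $N^{-0.1}$,
and the remaining contribution is independent and symmetric.

Let $r=\lceil N^{1/4}\rceil$. Call an $r$-set $R\subset V$ {\it removable} if (3.8) without the constraints in $R$ is feasible,
and its least-norm solution lies in $\mathcal B$ and satisfies the constraints in $R$.
That solution is independent of $(v_j)_{j\in R}$.
So the expected number of removable sets is at most $(m(1/2-\nu/3))^r/r!$.

On the other hand, suppose $w$ exists and lies in $\mathcal B$.
By the optimality conditions and Carath\'eodory's theorem, $w$ is a nonnegative combination of at most $n$ inward normals of active constraints.
Every $R$ avoiding those constraints is removable, and there are at least $(m-n-r)^r/r!$ such sets.
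As $m-n-r\ge m/2-O(\Delta)$, Markov's inequality gives
$$\Pr[w\mbox{ exists and lies in }\mathcal B]\le\Big(\frac{m(1/2-\nu/3)}{m-n-r}\Big)^r\le(1-\nu/2)^r\le e^{-N^{0.1}}.$$
Together with Steps 1 and 2 this proves (3.7). \done

\noindent{\bf Proof of Theorem 2.3.}
By Lemma 2.1, a set $\Theta$ of size $n_*+1$ has $\kappa(W_\Theta)\ge cN$ unless $\Theta=Z(p)\cup\{i\}$ with $|Z(p)|=n_*$.
By Hoeffding's inequality, the expected number of pairs with $|Z(p)|\ge N/2+0.99\Delta$ is at most $N^{0.04}$.
Fix $p=e_a\pm e_b$ and $i$, and condition on row $i$ and on $A=Z(p)$, where $i\notin A$ and $|A|\ge N/2+0.99\Delta$.
Let $k=\lfloor c_1\Delta/\log N\rfloor$ with $c_1$ small.
As $N^{0.04}\cdot N\cdot N^{-3/2}\to0$, it suffices to prove $\kappa(W_{A\cup\{i\}})\ge k-2$ with failure probability $O(N^{-3/2})$.

The $N-1$ vectors $v_j=W_{ij}W_{A,j}$, $j\ne b$, are independent uniform sign vectors, and $v_b=-v_a$.
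In Steps 1 and 2 the index $b$ is omitted. Put $\lambda=3\sqrt{\log N}$ and
$$f_S(g)=\max\{\ip wg:\ \|w\|_2\le1,\ 0\le\ip w{v_j}\le\lambda\mbox{ for all }j\notin S\}.$$
This function is nonnegative, convex, positively homogeneous and $1$-Lipschitz, and $f_S\ge f_\emptyset$.

{\it Step 1: the feasible set is wide.}
Let $g$ be an independent uniform sign vector.
Perturb $g$ and the $v_j$ by small independent Gaussian vectors, and let $w=\Pi_Pg$ as in Lemma 3.4.
Except with probability $N^{-1.62}$ we have $|J|\le N/2+0.9\Delta$, and then $\dim F_J\ge0.09\Delta$.
Hence $\|w\|_2\ge\sqrt\Delta/4$ except with probability $N^{-1.6}$.

If $\ip w{v_j}>\lambda\|w\|_2$, then constraint $j$ is inactive.
So $w$ equals the projection of $g$ onto the cone defined without this constraint, and that projection is independent of $v_j$.
By the subgaussian tail bound, this event has probability at most $N^{-4}$ for each $j$.
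Since $\ip wg=\|w\|_2^2$, testing with $w/\|w\|_2$ gives
$$\Pr[f_\emptyset(g)\ge\sqrt\Delta/4]\ge1-N^{-3/2}.$$
By compactness of the unit ball, the event in brackets is a closed condition on $g$ and the $v_j$.
So the estimate persists when the perturbation tends to zero, and we return to the unperturbed vectors.
By Markov's inequality, except with probability $2N^{-3/2}$ over the $v_j$, we have $\E_gf_S(g)\ge\sqrt\Delta/8$ for all $S$.

{\it Step 2: all supports.}
Fix $|S|=k$, and condition on $(v_j)_{j\notin S}$ with $\E_gf_S(g)\ge\sqrt\Delta/8$.
For a unit vector $u\in\R^S$, the vector $X_u=\sum_{j\in S}u_jv_j$ has independent symmetric coordinates with mean modulus $\phi(u)\ge1/\sqrt2$.
Jensen's inequality, applied to the moduli, gives $\E f_S(X_u)\ge\sqrt\Delta/12$.
By (3.1), $f_S(X_u)\ge\sqrt\Delta/20$ except with probability $Ce^{-c\Delta}$.

Take a union bound over the at most $N^k$ sets $S$ and over $1/N$-nets of size $(3N)^k$.
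Moving $u$ by $1/N$ moves $X_u$ by at most $1$.
For small $c_1$, with total failure probability $O(N^{-3/2})$,
$$f_S(X_u)\ge\sqrt\Delta\,\|u\|_2/30>\lambda\|u\|_1\quad\mbox{for all }|S|=k\mbox{ and }u\in\R^S\setminus\{0\}.$$
If $\sum_jz_jv_j=0$, the definition of $f_S$ gives $f_S(X_{z_S})\le\lambda\sum_{j\notin S}\max(-z_j,0)$.
Apply both inequalities to $z$ and to $-z$. For $z\ne0$ this yields
$$2\|z_S\|_1<\sum_{j\notin S}|z_j|-\Big|\sum_{j\notin S}z_j\Big|\quad\mbox{for all }|S|<k.\eqno(3.9)$$
Here we first enlarge $S$ to a $k$-set on which $z$ is nonzero, which can only increase the left side and decrease the right side.

{\it Step 3: the null space property.}
Let $x\ne0$ lie in the kernel of $W_{A\cup\{i\}}$, and replace each $x_j$ by $W_{ij}x_j$.
Then $\sum_jx_j=0$ and $\sum_jx_jv_j=0$.
Put $z_a=x_a-x_b$, and $z_j=x_j$ for $j\ne a,b$. Then $z\ne0$ and $\sum_{j\ne b}z_jv_j=0$.
Partition $[N]\setminus\{a,b\}$ into $S'$ and $T$ with $|S'|\le k-2$.
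Using $|x_a|+|x_b|\le|z_a|+|x_a+x_b|$ and then (3.9) for $S=S'\cup\{a\}$, we get
$$|x_a|+|x_b|+\|x_{S'}\|_1\le|z_a|+2\|z_{S'}\|_1+\Big|\sum_{j\in T}z_j\Big|<\|x_T\|_1.$$
This implies (1.2) of order $k-2$. \done

\noindent{\bf Proof of Corollary 2.4.}
The values of $n(k)$ follow from Theorem 2.2 and the monotonicity of $K$.
For $|\Theta|\ge n_*+2$ every kernel vector satisfies Lemma 2.1(b).
By \cite[Theorem 4.12]{fr}, this implies the error bound with constant $2(1+\rho)/(1-\rho)$. \done

\section{Conclusion}
For $1\le k\le cN$, the recovery guarantee of \cite{fhz} extends to all row sets at once precisely from
$N/2+(1+o(1))\sqrt{N\log N}$ rows onward, and the sparsity affects this number by at most one row.
In terms of the random graph, $n_*$ is determined by the two vertices whose neighbourhoods are closest to being equal or complementary.

We have not proved Theorem 2.3 for the symmetric matrix.
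There the extra row $i$ reappears as column $i$, and the columns indexed by $Z(p)$ depend on one another, so its proof does not apply.
We expect the order $\sqrt{N/\log N}$ to be correct in that case as well.

\end{document}
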